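# Dense Encoding of Finite-State Automata in Sigmoid Recurrent Networks Is NP-Hard to Approximate within $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Omlin and Giles showed that every deterministic finite-state automaton (DFA) with $n$ states has a stable encoding in a second-order recurrent network with $n+1$ sigmoidal neurons. They asked for denser binary representations and conjectured that constructing them is NP-complete. We prove the conjecture, with the alphabet as part of the input, and determine the exponent of the best approximation ratio. For every $\varepsilon>0$, it is NP-hard to distinguish minimal DFAs that can be encoded with $n^{\varepsilon}$ neurons from those that need $n^{1-\varepsilon}$. The small networks use only the weights $-H,0,+H$, while the lower bound allows arbitrary real weights and unlimited precision. Thus one neuron per state is essentially the best that an efficient algorithm can guarantee, even when a far smaller encoding exists. Unless NP has quasi-polynomial algorithms, this remains true when polylogarithmically many neurons suffice. We also show, unconditionally, that minimizing a DFA can raise the number of neurons it needs from $O(\log^4 n)$ to $n^{1-\varepsilon}$.

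## 1 INTRODUCTION

A sigmoidal recurrent network can follow a DFA on strings of any length if each state is given its own neuron [Omlin and Giles, 1996, Carrasco et al., 2000]. Since $N$ neurons have $2^N$ patterns of high and low signals, this representation can be very wasteful. Omlin and Giles closed their paper with the hypothesis that finding a dense representation is NP-complete. We know of no earlier proof.

Worst-case network sizes have been studied extensively. For binary alphabets, $O(n^{3/4})$ hard-limiting neurons suffice [Alon et al., 1991], and $O(\sqrt n)$ suffice with additional layers or delay [Horne and Hush, 1996, Indyk, 1995]. Linear lower bounds hold for simulating probabilistic automata [Svete and Cotterell, 2023] and for exact affine recurrences [Zubić et al., 2026]. These results do not address the best encoding of a given automaton. Hardness is known for fitting small feedforward networks [Blum and Rivest, 1992, Lee, 2026], and minimizing a given recurrent network is undecidable [Chen et al., 2018], but the input there is not a transition table. Closest in form is the inapproximability of the smallest nondeterministic automaton for a given DFA [Gruber and Holzer, 2007, Chalermsook et al., 2014]. Such an automaton is a network whose neurons compute only disjunctions, and its lower bounds do not extend to arbitrary weights.

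We prove that dense encoding is NP-hard to approximate within $n^{1-\varepsilon}$. The construction of Omlin and Giles achieves ratio $n+1$, so the exponent is optimal. Our result concerns encodings that give each state one binary pattern, as in their question, and it tolerates $n^{1-\varepsilon}$ redundant states. We do not claim it for a fixed alphabet, or for networks that merely accept the same language. Section 5 examines both restrictions.

## 2 DENSE ENCODING OF DFA DYNAMICS

### 2.1 Automata and Networks

A DFA $M=\langle\Sigma,Q,R,F,\delta\rangle$ has $m=|\Sigma|$ symbols, $n=|Q|$ states, start state $R$ and accepting set $F$. It is given by its transition table. We assume that all states are reachable, and we extend $\delta$ to strings. Logarithms written $\log$ have base 2.

A second-order network with $N$ neurons has real weights $W_{ija}$, real biases $b_i$ and an initial vector in $[0,1]^N$. Its state $S(w)$ after a string $w$ obeys

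$$S_i(wa)=h\Big(b_i+\sum_j W_{ija}S_j(w)\Big),\qquad h(x)=\frac1{1+e^{-x}},\qquad a\in\Sigma. \tag{1}$$

The first neuron is the output.

### 2.2 Stable Encodings

A *code* of length $N$ for $M$ is an injective map $c:Q\to\{0,1\}^N$ whose first bit is 1 exactly on $F$. The conjecture was stated informally. We give two formalizations and prove hardness for both. The first applies the stability criterion of Omlin and Giles to an arbitrary code.

**Definition 2.2.1** *A network is a* stable encoding *of $M$ if there is a code $c$ such that, for all $w$ and $i$, we have $S_i(w)>1/2$ when $c_i(\delta(R,w))=1$ and $S_i(w)<1/2$ otherwise. The least number of neurons in a stable encoding is $\nu(M)$.*

The second describes encodings whose neurons can be driven to saturation.

**Definition 2.2.2** *A code $c$ is a* threshold code *if there are reals $b_i,W_{ija}$ such that, for all $q,a,i$, the quantity*

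$$b_i+\sum_jW_{ija}c_j(q) \tag{2}$$

*is positive when $c_i(\delta(q,a))=1$ and negative otherwise. The least length of a threshold code is $\tau(M)$.*

### 2.3 Programming the Weights

The following saturation argument is standard [Šíma, 1997, Carrasco et al., 2000].

**Lemma 2.3.1** *Let $c$ be a threshold code, with weights scaled so that (2) always has absolute value at least $1/2$. Let $\Lambda\ge1$ bound every sum $\sum_j|W_{ija}|$. Multiplying all weights and biases by any $H\ge4\ln(4\Lambda)$ gives a stable encoding.*

Proof: Start the network at $c(R)$. Suppose its state is within $1/(4\Lambda)$ of $c(q)$ in every coordinate. On symbol $a$, each net input then has the correct sign and absolute value at least $H/4$. The next state is therefore within $e^{-H/4}\le1/(4\Lambda)$ of $c(\delta(q,a))$ in every coordinate. The claim follows by induction. ∎

The one-hot code with an output bit is a threshold code, so

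$$\nu(M)\le\tau(M)\le n+1. \tag{3}$$

Call a code *$B$-programmable* if, for every symbol $a$ and bit $i$, there is an affine form $w_0+\sum_jw_jc_j(q)$ with integer coefficients in $[-B,B]$ whose value is at least 1 when $c_i(\delta(q,a))=1$ and at most 0 otherwise. Here $B$ is a positive integer.

**Lemma 2.3.2** *If $M$ has a $B$-programmable code of length $P$, then $\tau(M)\le P+1$. Moreover, $M$ has a stable encoding with $N=(P+1)B$ neurons, weights in $\{-H,0,+H\}$ and all biases $-H/2$, for every $H\ge4\ln(4N)$.*

Proof: Add a bit that is always 1 and copies itself. Use it to supply the terms $w_0$, and take all biases to be $-1/2$. This proves the first claim. For the second, make $B$ copies of every bit. Realize a coefficient $w_j$ by connections of weight $\operatorname{sign}(w_j)$ from $|w_j|$ copies, and apply Lemma 2.3.1 with $\Lambda=N$. ∎

## 3 ANALYSIS

### 3.1 Neurons as Colorings

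Each neuron of a stable encoding colors the DFA states high or low. We build automata in which some colorings are cheap to maintain and others force a very large network. The following structure specifies which are which.

**Definition 3.1.1** *A* $k$-star system *consists of a finite set $Z$, two distinct points $\hat0,\hat1\in Z$, and a list of tuples $(z_0;z_1,\dots,z_k)$ of points, called* stars. *A coloring $f:Z\to\{0,1\}$* cuts *position $i$ of a star if $f(z_i)\ne f(z_0)$.*

- *A coloring is* light *if it cuts at most two positions of every star.*
- *A family of colorings is* separating *if any two distinct points receive different colors under some member.*
- *The system is* blocked *if every coloring with $f(\hat0)\neq f(\hat1)$ cuts all $k$ positions of some star.*

### 3.2 From Stars to Automata

Fix a $k$-star system with $k\ge4$ and positive integers $p,g,r$ with $r\le2^{kg}$. Let $X$ be the field with $2^{kg}$ elements. For $x\in X$, write $(1,x,\dots,x^{2p-1})$ in coordinates over $\mathbb F_2$ to obtain a vector

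$$C(x)\in Y=\mathbb F_2^{2pkg}.$$

Divide the coordinates of $Y$ into $k$ blocks of $2pg$ bits. For $y\in Y$, let $\chi_i(x,y)\in\{0,1\}$ be the inner product modulo 2 of the $i$th blocks of $C(x)$ and $y$. The integer $\rho(x,y)=\sum_{i=1}^k\chi_i(x,y)$ satisfies

$$\rho(x,y)\equiv\langle C(x),y\rangle\pmod 2. \tag{4}$$

Our DFA $M$ has the states

$$Q=X\ \cup\ \big(Z\times\{0,\dots,r-1\}\big)\ \cup\ \{q_+,q_-\}.$$

It starts in $q_-$ and accepts only in $q_+$. There are three kinds of symbols:

(1) For each $q\in Q$, the symbol $\mathrm{load}_q$ sends every state to $q$.

(2) For each $q\in Q$, the symbol $\mathrm{test}_q$ sends $q$ to $q_+$ and all other states to $q_-$.

(3) For each star $\sigma=(z_0;z_1,\dots,z_k)$, each $0\le j<r$ and each $y\in Y$, the symbol $a_{\sigma,j,y}$ sends all states outside $X$ to $q_-$. On $X$ it acts by

$$\delta(x,a_{\sigma,j,y})=\begin{cases}(z_0,j)&\text{if }\rho(x,y)\text{ is even},\\ (z_{\rho(x,y)},j)&\text{if }\rho(x,y)\text{ is odd}.\end{cases} \tag{5}$$

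The loads make all states reachable and the tests distinguish them, so $M$ is minimal.

A neuron with a light coloring has to recognize at most two values of $\rho$ in (5). A neuron that cuts a whole star has to compute the parity of $\rho$. We now quantify the difference.

### 3.3 Light Colorings Give Small Networks

**Lemma 3.3.1** *Suppose the star system has a separating family $\mathcal F$ of light colorings. Then $M$ has a $B$-programmable code of length at most $B$, where*

$$B=(2k)^4\,2^{8pg}+|\mathcal F|+kg+2. \tag{6}$$

Proof: The code has three groups of bits.

- The *output bit* is 1 only on $q_+$.
- For each set $I$ of four blocks and each possible content of those blocks, there is a *pattern bit*. It is 1 exactly on those $x\in X$ for which $C(x)$ has that content in $I$.
- The *color bits* vanish outside the copies of $Z$. On $(z,j)$ they are the values $f(z)$ for $f\in\mathcal F$, the $kg$ binary digits of $j$, and the constant 1.

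The code is injective, since $C(x)$ determines $x$ and $\mathcal F$ is separating. Its length is at most $B$, and $c(q_-)$ is the zero vector.

For a load symbol, use constant forms. For $\mathrm{test}_q$, the output bit is given by 1 minus the Hamming distance from $c(q)$. This is an affine form with coefficients in $[-B,B]$. All other bits are given by the zero form.

For $a_{\sigma,j,y}$, the output bit and the pattern bits are given by the zero form. Consider a color bit. Let $J$ be the set of odd positions $i$ for which this bit differs on $(z_i,j)$ and $(z_0,j)$. Then $|J|\le2$. Put

$$D(x)=\prod_{i\in J}\big(\rho(x,y)-i\big)^2 .$$

This is 0 if $\rho(x,y)\in J$ and at least 1 otherwise. By (5), the required value on $X$ is supplied by $D$ if the bit is 1 on $(z_0,j)$, and by $1-D$ if it is 0.

Both expressions are integer polynomials of degree at most four in $\chi_1,\dots,\chi_k$. The absolute values of their coefficients sum to at most $(2k)^4+1$. As $y$ is fixed, each monomial, including the constant monomial, is a 0/1 function of some four blocks of $C(x)$. It is therefore a sum of distinct pattern bits. Substituting these sums gives a linear form with coefficients in $[-B,B]$ and no constant term. This form vanishes outside $X$, which is correct because those states go to $q_-$. ∎

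### 3.4 Blocked Systems Force Large Networks

We use the following theorem of [Forster, 2002]. Suppose $L\ge d$ vectors $\alpha_x\in\mathbb R^d$ are given, any $d$ of which are linearly independent. Then there is an invertible matrix $A$ such that the unit vectors $\alpha'_x=A\alpha_x/\|A\alpha_x\|$ satisfy $\sum_x\alpha'_x\alpha_x'^{\,T}=(L/d)I$.

The next lemma is a higher-moment form of Forster's lower-bound argument. It is a tool here, and we claim no novelty for it.

**Lemma 3.4.1** *Let $\alpha_x,\beta_y\in\mathbb R^d$ be such that $\langle\alpha_x,\beta_y\rangle$ is nonzero with sign $(-1)^{\langle C(x),y\rangle}$ for all $x\in X$ and $y\in Y$. Then $d\ge|X|^{1-1/p}/p$.*

Proof: Put $L=|X|$. We may assume $d\le L$. Perturb the $\alpha_x$ into general position without changing any sign. Apply Forster's theorem and set $\beta'_y=A^{-T}\beta_y$, which again preserves all signs. Let $G$ have the rows $\alpha'_x$. Then $\Pi=(d/L)GG^T$ is the orthogonal projection onto the column space of $G$, and

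$$\sum_{x'}\Pi_{xx'}^2=\Pi_{xx}=d/L .$$

Let $\zeta=G\beta'_y$, and let $\xi_y$ be its vector of signs. Since $\Pi\zeta=\zeta$,

$$0<\|\zeta\|_1=\langle\xi_y,\zeta\rangle=\langle\Pi\xi_y,\zeta\rangle\le\|\Pi\xi_y\|_\infty\|\zeta\|_1 .$$

Hence $\sum_x(\Pi\xi_y)_x^{2p}\ge1$ for every $y$.

By the Vandermonde determinant, any $2p$ or fewer distinct vectors $(1,x,\dots,x^{2p-1})$ are linearly independent over $X$, and hence over $\mathbb F_2$. For uniform $y$, the entries of $\xi_y$ are therefore $2p$-wise independent uniform signs, as in [Alon et al., 1986]. So $(\Pi\xi_y)_x$ has the same $2p$th moment as it would with fully independent signs. Termwise comparison bounds this moment by that of a centered Gaussian of variance $d/L$. Averaging over $y$ gives

$$1\le L\,(2p-1)!!\,(d/L)^p\le L\,(pd/L)^p ,$$

which is the claim. ∎

**Lemma 3.4.2** *Suppose the star system is blocked, and let $n$ be the number of states of $M$. Every DFA $M'$ that accepts the same language and has fewer than $n+r$ states satisfies*

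$$\nu(M')\ge|X|^{1-1/p}/p-1 .$$

Proof: Since $M$ is minimal, the state of $M'$ after a string determines the state of $M$ after that string. This defines a map from the states of $M'$ onto $Q$. There are fewer than $r$ extra states, so for some $j$ every state $(z,j)$ has exactly one preimage.

Take a stable encoding of $M'$ with $N$ neurons. Some bit $i$ of its code differs on the preimages of $(\hat0,j)$ and $(\hat1,j)$. Let $f(z)$ be the value of this bit on the preimage of $(z,j)$. As the system is blocked, $f$ cuts all positions of some star $\sigma=(z_0;z_1,\dots,z_k)$.

Define vectors in $\mathbb R^{N+1}$ by

$$\alpha_x=\big(1,S(\mathrm{load}_x)\big),\qquad \beta_y=\big(b_i,W_{i1a},\dots,W_{iNa}\big)\quad\text{with } a=a_{\sigma,j,y}.$$

Their inner product is the net input of neuron $i$ at the end of the string $\mathrm{load}_x\,a_{\sigma,j,y}$. By (5), stability requires this neuron to show the bit $f(z_0)$ when $\rho(x,y)$ is even, and the opposite bit when it is odd. By (4), the hypothesis of Lemma 3.4.1 holds with $d=N+1$, after negating all $\beta_y$ if necessary. ∎

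The proof places no bound on weights or precision, and it does not assume that any neuron is near saturation.

## 4 HARDNESS OF DENSE ENCODING

### 4.1 Preliminaries

We use the standard clause-variable form of Label Cover. It follows from the PCP theorem [Arora and Safra, 1998, Arora et al., 1998], the regular formulas of [Feige, 1998] and parallel repetition [Raz, 1998].

**Theorem 4.1.1 (Label Cover)** *There is a constant $\gamma>0$ with the following property. From a 3-CNF formula $\varphi$ of length $s$ and an integer $t\ge1$, one can construct in time $s^{O(t)}$:*

- *a simple bipartite graph $(U,V,E)$ with degree $5^t$ on $U$ and degree $3^t$ on $V$;*
- *the label set $\{0,1\}^t$ for each $u\in U$, and a label set $\mathcal L_v$ for each $v\in V$;*
- *for each edge $e=(u,v)$, a surjection $\pi_e:\mathcal L_v\to\{0,1\}^t$ whose fibers have size at most $4^t$.*

*A labeling satisfies $e$ if $\pi_e$ maps the label of $v$ to the label of $u$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $2^{-\gamma t}$ of them.*

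### 4.2 Hard Star Systems

**Lemma 4.2.1** *From $\varphi$ and $k\ge4$ one can construct, in time $2^{O((k^2+\log s)\log k)}$, a $k$-star system with $|Z|\le2^{O((k+\log s)\log k)}$ such that:*

*(a) if $\varphi$ is satisfiable, there is a separating family of at most $k^{O(1)}\log s$ light colorings;*

*(b) if $\varphi$ is unsatisfiable, the system is blocked.*

Part (b) decodes small sets, no $k$ of which are pairwise disjoint. This idea comes from reductions for hypergraph covering and promise satisfiability [Dinur et al., 2005, Brandts et al., 2021]. Part (a) poses a further difficulty. A satisfying assignment provides one coloring, whereas a code must separate every pair of states. We obtain the other colorings from pairs of markers, whose contributions cancel on $\hat1$.

Proof: Take the instance of Theorem 4.1.1 with $t=\lceil3\gamma^{-1}\log k\rceil$, so that $2^{-\gamma t}\le k^{-3}$. Let $\Omega=\{0,1\}^{3t}$. For each edge $e=(u,v)$, choose a surjection $\mu_e:\Omega\to\mathcal L_v$ such that

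$$\pi_e(\mu_e(\omega))=\text{the first } t \text{ bits of }\omega. \tag{7}$$

This is possible because every fiber of $\pi_e$ has between 1 and $2^{2t}$ elements.

*Points.* For $0\le j\le3t$, a *$j$-cell* is the set of all strings in $\Omega$ with a given prefix of length $j$. A subset of $\Omega$ is *simple* if, for some $j$, it is a union of at most $2k$ $j$-cells. It is *coarse* if it is a union of $t$-cells.

The points of $Z$ are the pairs $[e,A]$ with $e\in E$ and $A$ simple. We identify $[e,A]$ with $[e',A]$ in two cases: when $A$ is $\emptyset$ or $\Omega$, and when $A$ is coarse and $e,e'$ have the same endpoint in $U$. Put $\hat0=[e,\emptyset]$ and $\hat1=[e,\Omega]$.

*Stars.* We include all stars of the following two kinds.

(1) Take an edge $e$, a union $A$ of at most $2k$ $j$-cells, and distinct $j$-cells $K_1,\dots,K_k\subseteq A$. These give the *deletion star*
$$\big([e,A];\ [e,A\setminus K_1],\dots,[e,A\setminus K_k]\big).$$

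(2) Take distinct edges $e_1,\dots,e_k$ at one vertex $v\in V$. Take sets $A_1,\dots,A_k\subseteq\Omega$, each with fewer than $k$ elements, whose images $\mu_{e_i}(A_i)$ are pairwise disjoint. These give the *packing star*
$$\big(\hat0;\ [e_1,A_1],\dots,[e_k,A_k]\big).$$

There are at most $(3t+1)(2^{3t}+1)^{2k}$ simple sets and at most $|E|\,2^{O(tk^2)}$ stars. Since $|E|\le s^{O(t)}$, the bounds on size and time follow.

*Proof of (b).* Suppose the system is not blocked. Then some coloring $f$ separates $\hat0$ from $\hat1$ and cuts no star completely. After complementing, we may assume $f(\hat0)=0$ and $f(\hat1)=1$. Call a simple set $A$ *active at $e$* if $f([e,A])=1$. Active sets are nonempty.

Suppose $A$ is active at $e$ and is a union of fewer than $k$ $j$-cells, where $j<3t$. We claim that it contains an active union of fewer than $k$ $(j+1)$-cells. Indeed, $A$ is a union of fewer than $2k$ such cells. Among the active subsets of $A$ made of these cells, choose one with the fewest cells. Deleting any cell makes it inactive. If it had $k$ or more cells, $f$ would cut a deletion star completely. This proves the claim.

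For $u\in U$, choose an edge at $u$ and apply the claim $t$ times, starting from $\Omega$. We obtain an active union $B_u$ of fewer than $k$ $t$-cells. Being coarse, it is active at every edge at $u$. Let $L_u\subseteq\{0,1\}^t$ be the set of prefixes of these cells. For each edge $e$ at $u$, apply the claim $2t$ more times. This gives a set $A_e\subseteq B_u$ that is active at $e$ and has fewer than $k$ elements.

For $v\in V$, choose a maximal collection of edges at $v$ whose sets $\mu_e(A_e)$ are pairwise disjoint. It has fewer than $k$ members, since otherwise $f$ would cut a packing star completely. Let $L_v$ be the union of these sets. Then $|L_v|<k^2$, and by maximality $L_v$ meets $\mu_e(A_e)$ for every edge $e$ at $v$.

For an edge $e=(u,v)$, equation (7) shows that $\pi_e$ maps $\mu_e(A_e)$ into $L_u$. Thus some pair in $L_u\times L_v$ satisfies $e$. If every vertex picks a label from its list uniformly and independently, each edge is satisfied with probability greater than $k^{-3}$. Hence $\varphi$ is satisfiable.

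*Proof of (a).* Each $u\in U$ shares a neighbor with fewer than $15^t$ other vertices. We can therefore partition $U$ greedily into at most $15^t$ classes so that no two vertices of a class share a neighbor. Give distinct binary names of length $O(t\log s)$ to the vertices of $U$, and likewise to the edges. A *vertex selection* consists of the vertices of one class that have a prescribed value in one prescribed bit of their name. An *edge selection* is obtained in the same way from the edges incident to one class.

Each of our colorings is specified by marker sets $T_e\subseteq\Omega$, through

$$f([e,A])=|A\cap T_e|\bmod2. \tag{8}$$

We use three types.

(i) Fix one labeling that satisfies all edges. For $e=(u,v)$, let $T_e=\{\omega_e\}$, where $\mu_e(\omega_e)$ is the label of $v$.

(ii) Take a vertex selection and distinct $\omega,\omega'\in\Omega$. Let $T_e=\{\omega,\omega'\}$ on edges incident to the selection, and $T_e=\emptyset$ elsewhere.

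(iii) Take an edge selection and distinct $\omega,\omega'$ in the same $t$-cell. Let $T_e=\{\omega,\omega'\}$ on the selected edges, and $T_e=\emptyset$ elsewhere.

This makes $2^{O(t)}\log s=k^{O(1)}\log s$ colorings.

Each respects the identifications in $Z$. In type (i), all marker sets have size one, and by (7) the first $t$ bits of $\omega_e$ are the label of $u$. In type (ii), all marker sets have even size and depend only on the endpoint in $U$. In type (iii), expression (8) vanishes on all coarse sets.

Each coloring is light. A position of a deletion star is cut only if its cell $K_i$ contains a marker, and there are at most two markers. A position of a packing star is cut only if $A_i$ meets $T_{e_i}$. In type (i), this puts the label of $v$ in $\mu_{e_i}(A_i)$, which can happen for only one $i$. In types (ii) and (iii), at most one edge at $v$ has any markers.

Finally, let $[e,A]$ and $[e',A']$ be distinct points. Suppose first that they can be written with $e=e'$. The symmetric difference $\Delta$ of $A$ and $A'$ is nonempty. If $\Delta=\Omega$, type (i) separates the points. Otherwise use type (ii), with $\omega\in\Delta$, $\omega'\notin\Delta$, and a selection containing the endpoint of $e$ in $U$.

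Now suppose they cannot be written with a common edge. Then neither set is $\emptyset$ or $\Omega$. Let $u,u'$ be the endpoints of $e,e'$ in $U$. If $u\ne u'$, use type (ii), with $\omega\in A$, $\omega'\notin A$, and a selection containing $u$ but not $u'$. If $u=u'$, then $A$ is not coarse, so some $t$-cell contains both an $\omega\in A$ and an $\omega'\notin A$. Use type (iii), with a selection containing $e$ but not $e'$. In both cases the first point receives color 1 and the second color 0. ∎

### 4.3 Complexity of the Smallest Network

**Theorem 4.3.1** *For every $0<\varepsilon<1/2$ there is a deterministic polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a minimal DFA $M$, with $n$ states, such that:*

*(a) If $\varphi$ is satisfiable, then $\tau(M)\le n^\varepsilon$. Moreover, $M$ has a stable encoding with $N\le n^\varepsilon$ neurons, weights in $\{-H,0,+H\}$ and all biases $-H/2$, for every $H\ge4\ln(4N)$.*

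*(b) If $\varphi$ is unsatisfiable, every stable encoding of $M$ has more than $n^{1-\varepsilon}$ neurons. The same holds for every DFA that accepts the same language and has at most $n+n^{1-\varepsilon}$ states.*

Proof: By padding, assume that the length $s$ of $\varphi$ is sufficiently large in terms of $\varepsilon$. Put $p=\lceil2/\varepsilon\rceil$ and $k=\lceil32p/\varepsilon\rceil$, and construct the star system of Lemma 4.2.1. Let $g$ be the least integer with

$$|X|=2^{kg}\ge(s|Z|)^p,$$

and put $r=\lfloor|X|/|Z|\rfloor$. Let $M$ be the DFA of Section 3.2. Then

$$s\le|X|\le n\le3|X|,\qquad |X|\le2^k(s|Z|)^p .$$

The alphabet has $2n$ loads and tests, and $r|X|^{2p}$ further symbols per star. The field can be constructed by exhaustive search in time polynomial in $|X|$. Since $k$ and $p$ are constants, the whole table is produced in polynomial time.

Suppose $\varphi$ is satisfiable. In (6) we have $2^{8pg}=|X|^{8p/k}\le n^{\varepsilon/4}$, $|\mathcal F|=O(\log s)$ and $kg\le\log n$. Hence $B=O(n^{\varepsilon/4})$. Lemmas 3.3.1 and 2.3.2 give (a), with $N\le(B+1)B\le n^\varepsilon$.

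Suppose $\varphi$ is unsatisfiable, so that the system is blocked. Since $|Z|\le|X|^{1/p}$,

$$r\ \ge\ \frac{|X|^{1-1/p}}{p}-1\ \ge\ \frac{(n/3)^{1-\varepsilon/2}}{p}-1\ >\ n^{1-\varepsilon}. \tag{9}$$

Lemma 3.4.2 now gives (b). ∎

**Corollary 4.3.1** *Given $M$ and $N$, deciding whether $\tau(M)\le N$ is NP-complete, and deciding whether $\nu(M)\le N$ is NP-hard. Unless $\mathrm P=\mathrm{NP}$, neither quantity can be approximated in polynomial time within a factor $n^{1-\varepsilon}$, for any $\varepsilon>0$.*

Proof: For membership in NP, we may assume $N\le n+1$ by (3). Guess a code of length at most $N$. After scaling, the conditions of Definition 2.2.2 require each quantity (2) to be at least 1 or at most $-1$. This is a linear program of polynomial size.

For hardness, assume $\varepsilon<1$ and apply Theorem 4.3.1 with $\varepsilon/3$. By (3), both quantities are at most $n^{\varepsilon/3}$ in case (a) and exceed $n^{1-\varepsilon/3}$ in case (b). ∎

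## 5 SCALING ISSUES

### 5.1 Automata with Polylogarithmic Encodings

The gap widens when the stars grow with the formula. Quasi-polynomial time means time $2^{(\log\ell)^{O(1)}}$ on inputs of length $\ell$.

**Theorem 5.1.1** *For every $0<\varepsilon<1/2$ there is a constant $K$ such that Theorem 4.3.1 holds with $(\log n)^K$ in place of $n^\varepsilon$, by a reduction running in time $2^{O(\log^2s\,\log\log s)}$. Hence, unless all of NP is decidable in quasi-polynomial time, no quasi-polynomial algorithm distinguishes $\tau(M)\le(\log n)^K$ from $\nu(M)>n^{1-\varepsilon}$.*

Proof: Repeat the construction with $k=\lceil\log s\rceil$. Now $\log(s|Z|)=O(k\log k)$, so $g=O(p\log k)$. For fixed $p$, the running time is $2^{O(k^2\log k)}$. Inequality (9) did not depend on $k$, so (b) is unchanged. In the satisfiable case, (6) gives $B\le k^{O(p^2)}$. Since $k\le kg\le\log n$, the network has $(\log n)^{O(p^2)}$ neurons. ∎

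### 5.2 Redundant States

One might expect that minimizing a DFA can only make it easier to encode. The effect can be the opposite.

**Theorem 5.2.1** *For every $0<\varepsilon<1/2$ and infinitely many $n$, there is a minimal DFA $M$ with $n$ states and $\nu(M)>n^{1-\varepsilon}$ that is equivalent to a DFA $M'$ with fewer than $n+\log n$ states and $\tau(M')=O(\log^4n)$.*

Proof: Take $Z=\{\hat0,\hat1\}$ with the single star $(\hat0;\hat1,\dots,\hat1)$. This system is blocked. Construct $M$ with $g=r=1$ and $p=\lceil2/\varepsilon\rceil$, and omit the copy index. Then $n=2^k+4$, and Lemma 3.4.2 gives the lower bound for large $k$.

To obtain $M'$, replace $\hat1$ by $k$ states $z_1,\dots,z_k$ and use the star $(\hat0;z_1,\dots,z_k)$ in (5). Let $\mathrm{load}_{\hat1}$ lead to $z_1$, and let $\mathrm{test}_{\hat1}$ send every $z_i$ to $q_+$. Merging the $z_i$ recovers $M$.

The indicators of the $z_i$ form a separating family of light colorings for the new star. Use the code of Lemma 3.3.1, which has length $O(k^4)$. The proof of that lemma covers every symbol except $\mathrm{test}_{\hat1}$. For this symbol, the output bit is the sum of the $k$ indicator bits and all other bits are zero. Lemma 2.3.2 completes the proof. ∎

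Optimizing over all equivalent automata is thus a different problem from encoding a given one. Theorem 4.3.1 covers it only up to $n^{1-\varepsilon}$ additional states.

### 5.3 Small Alphabets

The alphabet in Theorem 4.3.1 has size polynomial in $n$. The next lemma identifies an obstacle to making it constant.

**Lemma 5.3.1** *Let $\kappa$ be any code for $M$. Suppose a layered circuit with $d$ layers of threshold gates and $\Gamma$ nodes, including inputs, computes from $\kappa(q)$ all the vectors $\kappa(\delta(q,w))$ with $w\in\Sigma^d$. Then $\tau(M)\le d\,m^{d-1}\Gamma+1$.*

Proof: Let the inputs form layer 0. For each node $v$ in a layer $j<d$ and each string $w$ with $|w|\le d-1-j$, store the value of $v$ on input $\kappa(\delta(q,w))$. These bits include $\kappa(q)$, so they form a code, of length at most $d\,m^{d-1}\Gamma$.

After symbol $a$, this bit must hold the value of $v$ on $\kappa(\delta(q,aw))$. If $|aw|\le d-1-j$, that value is already stored. If $|aw|=d-j$ and $j\ge1$, it is a threshold function of stored values from layer $j-1$. If $|aw|=d$ and $j=0$, it is an output of the circuit on $\kappa(q)$, and hence a threshold function of stored values from layer $d-1$. Threshold gates can be given integer weights, so Lemma 2.3.2 applies. ∎

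Suppose Theorem 4.3.1 held over a fixed alphabet, by a deterministic reduction producing $s^{\Omega(1)}$ states. Apply it to an explicit sequence of unsatisfiable formulas and name the states with $O(\log s)$ bits. By the lemma, for every fixed $d$, the $d$-step transition function would require depth-$d$ threshold circuits of size $s^{\Omega(1)}$. That function has $O(\log s)$ input bits and is computable in time $s^{O(1)}$. We would obtain exponential lower bounds against threshold circuits of every constant depth, for functions computable in time $2^{O(\ell)}$ on $\ell$-bit inputs. To our knowledge, no such bounds have been proved. The same kind of obstacle for circuit minimization was identified in [Kabanets and Cai, 2000].

## 6 CONCLUSION

We have proved the conjecture of Omlin and Giles for DFAs over arbitrary finite alphabets. Deciding whether a DFA has a threshold code of a given length is NP-complete, and the smallest stable encoding cannot be efficiently approximated within $n^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$. Under that assumption, every polynomial-time encoding algorithm must use more than $n^{1-\varepsilon}$ neurons on some automata for which $n^\varepsilon$ neurons with weights $-H,0,+H$ would do. Larger weights and higher precision do not help.

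Two questions remain. The first is whether the polylogarithmic gap of Theorem 5.1.1 is NP-hard under polynomial-time reductions. The second is whether randomized reductions, which avoid the obstacle of Section 5.3, can establish hardness over a binary alphabet.

## References

[Alon et al., 1986] Alon, N., Babai, L., and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4):567–583.

[Alon et al., 1991] Alon, N., Dewdney, A., and Ott, T. (1991). Efficient simulation of finite automata by neural nets. *Journal of the ACM*, 38(2):495–514.

[Arora et al., 1998] Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555.

[Arora and Safra, 1998] Arora, S. and Safra, S. (1998). Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM*, 45(1):70–122.

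[Blum and Rivest, 1992] Blum, A. and Rivest, R. (1992). Training a 3-node neural network is NP-complete. *Neural Networks*, 5(1):117–127.

[Brandts et al., 2021] Brandts, A., Wrochna, M., and Živný, S. (2021). The complexity of promise SAT on non-Boolean domains. *ACM Transactions on Computation Theory*, 13(4).

[Carrasco et al., 2000] Carrasco, R., Forcada, M., Valdés-Muñoz, M., and Ñeco, R. (2000). Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units. *Neural Computation*, 12(9):2129–2174.

[Chalermsook et al., 2014] Chalermsook, P., Heydrich, S., Holm, E., and Karrenbauer, A. (2014). Nearly tight approximability results for minimum biclique cover and partition. In *Proceedings of ESA*.

[Chen et al., 2018] Chen, Y., Gilroy, S., Maletti, A., May, J., and Knight, K. (2018). Recurrent neural networks as weighted language recognizers. In *Proceedings of NAACL*. arXiv:1711.05408.

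[Dinur et al., 2005] Dinur, I., Guruswami, V., Khot, S., and Regev, O. (2005). A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5):1129–1146.

[Feige, 1998] Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652.

[Forster, 2002] Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625.

[Gruber and Holzer, 2007] Gruber, H. and Holzer, M. (2007). Inapproximability of nondeterministic state and transition complexity assuming P ≠ NP. In *Developments in Language Theory*.

[Horne and Hush, 1996] Horne, B. and Hush, D. (1996). Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Networks*, 9(2):243–252.

[Indyk, 1995] Indyk, P. (1995). Optimal simulation of automata by neural nets. In *Proceedings of STACS*.

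[Kabanets and Cai, 2000] Kabanets, V. and Cai, J.-Y. (2000). Circuit minimization problem. In *Proceedings of STOC*.

[Lee, 2026] Lee, S. (2026). NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. arXiv:2610.11313.

[Omlin and Giles, 1996] Omlin, C. and Giles, C. (1996). Stable encoding of large finite-state automata in recurrent neural networks with sigmoid discriminants. *Neural Computation*, 8(4):675–696.

[Raz, 1998] Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803.

[Šíma, 1997] Šíma, J. (1997). Analog stable simulation of discrete neural networks. *Neural Network World*, 7(6):679–686.

[Svete and Cotterell, 2023] Svete, A. and Cotterell, R. (2023). Recurrent neural language models as probabilistic finite-state automata. arXiv:2310.05161.

[Zubić et al., 2026] Zubić, N., Li, Q., Wang, Y., and Scaramuzza, D. (2026). When does tool use increase the expressive power of finite-precision recurrent models? arXiv:2607.06155.
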